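# Sharp Minimax Rates for Low-Light Retinex Decomposition With and Without Edge Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retinex methods split a dim image into a smooth illumination and a piecewise constant reflectance, often with the help of edges extracted from the same image. We determine how accurately this can be done. Let the noise level be $\varepsilon$, let the illumination lie in a $W^{1,p}$ ball with $1<p<\infty$, and let the edges form an arbitrary set of box-counting dimension one. We prove that the minimax $L^1$ error for the reflectance has exact order $\big(\varepsilon/\log^{1/4}(1/\varepsilon)\big)^{(p-1)/(2p-1)}$. If the edge locations are supplied, the order improves to $\varepsilon^{2(p-1)/(3p-2)}$. True edge information is therefore worth a power of the exposure, and no edge extractor applied to the dim image, learned or not, can replace it in the worst case. Both rates are attained by explicit algorithms running in nearly linear time. For $p=1$, the total variation case, no method is uniformly consistent, even with the true edges.

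## I. Introduction

Retinex theory [2] writes an image as the product of a reflectance and an illumination. In logarithmic variables this reads $s=l-r$, where the illumination $l$ varies gradually and the reflectance term $r$ is piecewise constant. Huang, Wu and Zeng [1] estimate the two components by minimizing an energy of the form

$$\frac{\beta}{2}\|l-s-r\|^2+\frac{\alpha}{2}\|\nabla r-\nabla g\|^2+\Psi(l).$$

Here $\Psi$ is a first-order regularizer, and $g$ is an edge map that a network computes from the low-light input. They identify the recovery of edges from that input as the main obstacle, and they study the convergence of their algorithm to a stationary point.

Such an analysis does not say whether the output is close to the true reflectance. Three questions remain. How accurately can the reflectance be recovered from one noisy image? How much would the true edges help? Can they be obtained from the image itself?

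We answer these questions in the noise model that underlies the quadratic fidelity term. We observe

$$dY=(l-r)\,dx+\varepsilon\,dW\quad\text{on }\Omega=[0,1]^2,\tag{1}$$

where $W$ is white noise and $\varepsilon^{-2}$ plays the role of the exposure. Set

$$\rho_\varepsilon=\left(\frac{\varepsilon}{\log^{1/4}(1/\varepsilon)}\right)^{\frac{p-1}{2p-1}} .$$

Table I lists the results. The upper and lower bounds match up to constants in every entry.

**Table I. Minimax $L^1$ error for the reflectance when $\|\nabla l\|_{L^p}$ is bounded.**

| Available data | $1<p<\infty$ | $p=2$ | $p=1$ |
|---|---|---|---|
| Image only | $\rho_\varepsilon$ | $\varepsilon^{1/3}\log^{-1/12}(1/\varepsilon)$ | $1$ |
| Image and edge locations | $\varepsilon^{2(p-1)/(3p-2)}$ | $\varepsilon^{1/2}$ | $1$ |

The exponents have a simple origin. The illumination can imitate an edge of contrast $a$ by a ramp of width $w$ when $a\asymp w^{1-1/p}$. If the edge is known, the difference can be averaged along it, and the threshold is $a^2w\asymp\varepsilon^2$. If the edge is unknown and rough, linear averages cancel. Each dyadic scale then supplies evidence of order $(aw/\varepsilon)^4$, and there are about $\log(1/\varepsilon)$ scales.

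The contributions are as follows.

- We construct an edge-guided estimator with error $O(\rho_\varepsilon)$ (Theorem 1). It needs no minimal contrast, no regularity or connectedness of the edges, and no bound on the number of regions.
- We construct scenes in which an edge of contrast $c\rho_\varepsilon$ crosses the whole image, yet the data cannot be told apart from pure noise (Theorem 2).
- We find the exact rate when the edges are given (Theorem 3).
- We show that $\rho_\varepsilon$ is also the exact rate for the illumination and for the gamma-corrected image, although denoising is strictly easier (Corollary 1).

Section II reviews earlier work and fixes the setting. Section III describes the algorithm. Section IV proves the rates, Section V gives their consequences for enhancement, and Section VI concludes.

## II. Related Works

### A. Retinex models and faint edges

Thresholding derivatives and reintegrating goes back to Land and McCann [2] and Horn [3]; see also [4]. The variational models in [5], [6] penalize $\|\nabla l\|_2^2$, which corresponds to $p=2$. The experiments in [1] use $\|\nabla l\|_1$.

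The closest recovery theory is that of Vinas and Amini [7]. They prove identifiability of step-plus-smooth decompositions under a gap condition on the levels, together with a consistency result for one step of their algorithm. The classical minimax theory of images [8] concerns the sum $s$, or edges whose contrast is bounded below. Ofir et al. [9] derive matched-filter thresholds for faint edges without an unknown illumination. We know of no earlier minimax rate for the Retinex decomposition itself.

Our proofs draw on the problem of detecting a path of known sign in an $m\times m$ array of pure noise. Arias-Castro, Candès, Helgason and Zeitouni [10] bound the critical amplitude between $(\log m)^{-1}(\log\log m)^{-1/2}$ and $(\log m)^{-1/2}$. Chatterjee and Zeitouni [11] remove the assumption that the starting point is known.

The idea of amplifying a signal by iterated quadratic forms comes from [11]. We need it in a stronger form. Our extractor must locate almost all of a signal with arbitrary signs, amplitudes and shape, in the presence of an unknown illumination.

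The use of unpredictable multiscale curves in a lower bound comes from [10], [12], and spreading a slope budget evenly over the scales is familiar from [13]. We also borrow unbiased trigonometric estimation from [14], the box-counting condition from [15], and Haar integration of gradients from [16].

### B. Preliminaries

Fix $1\le p<\infty$, $L_0>0$ and $P\ge27$.

**Definition 1.** A triple $(l,r,\Gamma)$ is *admissible* if:

1. $l\in W^{1,p}(\Omega)$ and $\|\nabla l\|_{L^p}\le L_0$;
2. $\Gamma\subset\Omega$ is closed and, for every $j\ge0$, meets at most $P2^j$ closed dyadic squares of side $2^{-j}$;
3. $r:\Omega\setminus\Gamma\to[0,1]$ is locally constant.

Any finite union of rectifiable curves satisfies condition 2 for a suitable $P$. A curve of length at most $3$ satisfies it with $P=27$, since it splits into $3\cdot2^j$ arcs that each meet at most nine squares.

A constant can be moved between $l$ and $r$, so we use the seminorm $\|f\|_*=\min_{c\in\mathbb R}\|f-c\|_{L^1(\Omega)}$. The minimax risk is

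$$\mathcal R_\varepsilon=\inf_{\hat r}\ \sup_{(l,r,\Gamma)}\mathbb E\|\hat r-r\|_* ,$$

where $\hat r$ ranges over possibly randomized functions of $Y$. We write $\mathcal R^{\rm edge}_\varepsilon$ when $\hat r$ may also depend on $\Gamma$. Throughout, $\varepsilon$ is small, and constants depend only on $p,L_0,P$ unless stated otherwise.

We use three standard facts. Let $\mathbb P_0$ be the law of pure noise.

**(F1)** [17] Let $\mathbb P_\pi$ be the law of $Y$ when $s$ is drawn from a prior $\pi$, and let $s,\tilde s$ be independent draws. Then
$$4\,\mathrm{TV}(\mathbb P_\pi,\mathbb P_0)^2\le \mathbb E\exp(\langle s,\tilde s\rangle/\varepsilon^2)-1 .$$

**(F2)** If $\pi$ is carried by admissible triples with $\|r\|_*\ge\Delta$, then $\mathcal R_\varepsilon\ge\frac\Delta4(1-\mathrm{TV}(\mathbb P_\pi,\mathbb P_0))$. This follows by considering the event $\{\|\hat r\|_*\ge\Delta/2\}$. The same bound holds for $\mathcal R_\varepsilon^{\rm edge}$ if all the triples share one $\Gamma$.

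**(F3)** [18, Thm. 5.10] If $X$ belongs to the Gaussian chaos of order $d$, then $\|X\|_q\le(q-1)^{d/2}\|X\|_2$ for $q\ge2$.

## III. Edge-Guided Estimator With Algorithm

### A. Pixels and integration

Let $M=2^J$. *Pixels* are the closed dyadic squares of side $1/M$, and $\bar f$ is the function of pixel averages of $f$. A *link* $e=(e^-,e^+)$ joins a pixel to its right or upper neighbor, and $\nabla_ef=\bar f(e^+)-\bar f(e^-)$.

The links fall into four *classes*, according to their direction and the parity of the column (for horizontal links) or row (for vertical links) of $e^-$. Links of one class share no pixel.

Let $E$ be the set of links having a pixel that meets $\Gamma$. Then

$$|E|\le4PM,\qquad \nabla_er=0\ \ (e\notin E),\qquad \|r-\bar r\|_1\le P/M.\tag{2}$$

We have $|\nabla_el|\le M\int_{e^-\cup e^+}|\nabla l|$, so Hölder's inequality gives

$$\sum_e|\nabla_el|^p\le CMa^p,\qquad a:=M^{-(1-1/p)}.\tag{3}$$

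**Lemma 1.** There is a linear map $\mathcal H$ from link data to pixel functions, computable in $O(M^2J)$ operations, such that $\mathcal H(\nabla f)=\bar f-\int f$ and:

(a) $\|\mathcal Hg\|_1\le CM^{-1}\sum_e|g_e|$;

(b) if the $g_e$ are independent and centered, with variances summing to $V$, then $\mathbb E\|\mathcal Hg\|_1\le CJM^{-1}\sqrt V$. The factor $J$ can be dropped if $g$ vanishes outside $E$.

*Proof.* Let $Q$ be a dyadic square of $2^j\times2^j$ pixels. The difference between the means of $f$ on two adjacent quarters of $Q$ telescopes into a combination of the $\nabla_ef$, $e\subset Q$, with coefficients at most $2^{1-j}$. The mean on one quarter minus the mean on $Q$ is a fixed combination of such differences.

Summing over the ancestors of a pixel defines $\mathcal H=\sum_{j=1}^J\mathcal H_j$. The value $\mathcal H_jg(x)$ involves only the links in the square of $2^j\times 2^j$ pixels containing $x$, with coefficients $O(2^{-j})$. Hence $\|\mathcal H_jg\|_1\le C2^jM^{-2}\sum|g_e|$, which gives (a).

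Similarly $\mathbb E\|\mathcal H_jg\|_2^2\le CM^{-2}V$, which gives the first part of (b). If $g$ vanishes outside $E$, then $\mathcal H_jg$ is supported on squares meeting $\Gamma$, of total area at most $P2^j/M$. By the Cauchy–Schwarz inequality, $\mathbb E\|\mathcal H_jg\|_1\le C(2^j/M)^{1/2}M^{-1}\sqrt V$. These bounds sum to $CM^{-1}\sqrt V$. ∎

### B. Edge extraction

The extractor receives independent variables $Z_x\sim N(\theta_x,1)$ on an $M\times M$ array of sites and returns a set $A$ of sites.

Put $\kappa=1/(2p+4)$, and define the depth $n$ by $J^{2/3}/2<2^n\le J^{2/3}$. For $0\le i<n$, set

$$b_i=\Big\lfloor\frac{\kappa J}{2(i+1)^2}\Big\rfloor,\qquad \ell_0=1,\qquad \ell_{i+1}=2^{b_i}\ell_i .$$

A *block of level $i$* is a dyadic square of side $\ell_i$, and blocks of level $n$ are *top blocks*. The thresholds are

$$t_i=J^{2^{i+1}}\ \ (i<n),\qquad t_n=e^{2^n}.$$

With $T=J^{2^{n+1}}$, the following hold for large $J$:

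$$\ell_n\le M^\kappa,\quad b_i\ge\frac{\kappa J}{4(i+1)^2},\quad 2^{b_i}\ge T^{10},\quad J^4\le t_i\le T\ \ (1\le i\le n).\tag{4}$$

Moreover, $T$ exceeds any fixed power of $J$.

Each block receives a score. For a site, $X_x=(Z_x^2-1)/\sqrt2$. Now let $B$ have level $i+1$, and write $b=b_i$ and $k=2^b$. The children of $B$ form a $k\times k$ array. A *group of order $j$* is a dyadic $2^j\times2^j$ subarray. For distinct children $u,w$, put

$$H(u,w)=\sum_{j=1}^b2^{-j}\,\mathbf 1\{u,w\text{ lie in one group of order }j\},$$

and put $H(u,u)=0$. Define

$$\nu^2=\tfrac12\sum_{u,w}H(u,w)^2,\qquad K=H/\nu,\qquad X_B=\tfrac12\sum_{u,w}K(u,w)X_uX_w .\tag{5}$$

For each $u$, exactly $\frac34 4^j$ children $w$ first join $u$ at order $j$, and for these $2^{-j}\le H(u,w)<2^{1-j}$. Therefore

$$\tfrac38bk^2\le\nu^2\le\tfrac32bk^2,\qquad \frac1{k\nu}\le K(u,w)\le\frac1k\ \ (u\ne w),\qquad \sum_wK(u,w)^2=\frac2{k^2}.\tag{6}$$

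A block of level $i$ *fires* if $X_B\ge t_i/2$. The mask $A$ is the union of the top blocks that fire or contain a firing block. All scores can be computed from group sums in $O(M^2)$ operations.

### C. The Retinex scheme

Let $p>1$. Choose $M=2^J$ within a factor two of $\rho_\varepsilon^{-p/(p-1)}$, and put $\sigma=2\varepsilon M$ and $\mu=J^{-1/4}$. Then

$$J\asymp\log(1/\varepsilon),\qquad a\asymp\sigma\mu\asymp\rho_\varepsilon .\tag{7}$$

We want to threshold the gradient at level $\mu$, which lies below the noise. Let $q=\lceil p/2\rceil$. Choose $c_1,\dots,c_q$ with $\sum_k c_kk=1$ and $\sum_kc_kk^{2i+1}=0$ for $1\le i<q$. This Vandermonde system has a unique solution. Define

$$F(t)=t-\mu\sum_{k=1}^qc_k\sin\frac{kt}{\mu},\qquad \hat F(z)=z-\mu\sum_{k=1}^qc_k\,e^{k^2/(2\mu^2)}\sin\frac{kz}{\mu}.$$

The function $F$ vanishes to order $2q+1\ge p$ at zero, so for all $t$

$$|F(t)-t|\le C\mu,\qquad |F(t)|\le C\mu^{1-p}|t|^p .\tag{8}$$

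If $Z\sim N(t,1)$, then $\mathbb E\sin(\omega Z)=e^{-\omega^2/2}\sin(\omega t)$. Hence

$$\mathbb E\hat F(Z)=F(t),\qquad \operatorname{Var}\hat F(Z)\le Ce^{q^2\sqrt J}.\tag{9}$$

This variance is too large for $\hat F$ to be used on the whole image. The mask confines it to a small set.

**Algorithm 1.**

1. Add and subtract an independent noise of level $\varepsilon$, obtaining two independent images $Y^+$ and $Y^-$. Put $Z_e=\nabla_eY^+/\sigma$ and $Z'_e=\nabla_eY^-/\sigma$. Both have law $N(\theta_e,1)$ with $\theta_e=\nabla_es/\sigma$.
2. For each class of links, place $Z_e$ at the site $e^-$, fill the other sites with fresh $N(0,1)$ variables, and run the extractor. Let $A$ be the set of links selected in the four runs.
3. Set $\hat g_e=-\sigma\,\mathbf 1_A(e)\,\hat F(Z_e')$ and return $\hat r=\mathcal H\hat g$.

The algorithm uses only the $M^2$ pixel averages and takes $O(M^2\log M)$ operations.

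## IV. Convergence Results

### A. Upper bound

Write $m_B$ and $v_B$ for the mean and variance of $X_B$. For a site, $m_x=\theta_x^2/\sqrt2$ and $v_x=1+2\theta_x^2$. The children of a block have independent scores, so

$$m_B=\tfrac12\sum_{u,w}K(u,w)m_um_w,\qquad v_B=\tfrac12\sum_{u,w}K(u,w)^2v_uv_w+\sum_uv_u(Km)_u^2 ,\tag{10}$$

where $(Km)_u=\sum_wK(u,w)m_w$. All means are nonnegative. If $\theta=0$, then $m_B=0$ and $v_B=1$.

Call a block of level $i$ *hot* if $m_B\ge t_i$. This is a deterministic property.

**Lemma 2.** If $B$ has level $i$ and no proper sub-block of $B$ is hot, then

$$v_B\le\alpha_i+Jm_B+m_B^2/T,\qquad \alpha_i:=1+3^i/T\le\tfrac32 .$$

*Proof.* The claim holds for sites. Let $B$ have level $i+1$. Its children satisfy $m_u\le T$, so by induction $v_u\le\alpha_i+2Jm_u$. Put $Q=\sum_um_u$ and $y=Q/k$.

By (6), $2k\nu\,m_B\ge Q^2-TQ$. Thus either $Q\le2T$ or $Q^2\le4k\nu\,m_B$. Since $k\ge T^{10}$, in both cases

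$$y^2\le T^{-2}+5\sqrt J\,m_B .\tag{11}$$

In particular, $y$ and $\sqrt y$ are both at most $1+y^2\le5\sqrt J(1+m_B)$.

Each column of $K$ has Euclidean norm $\sqrt2/k$, so $\sum_u(Km)_u^2\le2y^2$. A group of order $j$ has total mean at most $\min(Q,4^jT)\le2^j\sqrt{QT}$. Hence

$$\max_u(Km)_u\le b\sqrt{QT}/k\le J\sqrt{yT/k}\le T^{-4}(1+m_B).$$

Using $\sum_um_u(Km)_u=2m_B$ and (6) in (10), we obtain

$$v_B\le\alpha_i^2+\frac{8Jy}{k}+\frac{4J^2m_B}{k}+4y^2+\frac{4J}{T^4}(1+m_B)m_B .$$

By (11), for large $J$ this is at most $\alpha_i^2+\frac1{2T}+Jm_B+m_B^2/T$. Finally, $\alpha_i^2+\frac1{2T}\le\alpha_{i+1}$. ∎

Call a set $D$ of sites *$P'$-thin* if, for every $k=1,2,4,\dots,M$, it meets at most $P'M/k$ dyadic squares of side $k$. The next lemma shows that a thin set cannot carry much energy without creating a hot block.

**Lemma 3.** Let $D$ be $P'$-thin. Let $D_0$ consist of the sites of $D$ whose top block neither is hot nor contains a hot block. Then $\sum_{x\in D_0}\theta_x^2\le CP'M/\sqrt J$.

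*Proof.* Define $m'_B$ by the first recursion in (10), starting from $m'_x=m_x\mathbf 1_{D_0}(x)$. Then $m'_B\le m_B$, and $m'_B=0$ unless $B$ meets $D_0$. Hence $m'_B<t_i\le T$ at level $i$.

Let $\Sigma_i$ be the sum of $m'_B$ over level $i$, and put $N_i=P'M/\ell_i$ and $h_i=\Sigma_i/N_i$. At most $N_n$ top blocks meet $D$, so

$$h_n\le t_n=e^{2^n}.\tag{12}$$

Fix $i<n$ and suppose that $h_i\ge1/J$. For a group $\mathcal G$ of level-$i$ blocks, let $Q_{\mathcal G}$ be the sum of their values $m'_u$. Summing over the whole array,

$$2\nu\,\Sigma_{i+1}=\sum_{j=1}^b2^{-j}\Big(\sum_{\mathcal G\text{ of order }j}Q_{\mathcal G}^2-\sum_u(m'_u)^2\Big).$$

Every bracket is nonnegative. At most $2^{-j}N_i$ groups of order $j$ meet $D$. By the Cauchy–Schwarz inequality, the $j$-th term is therefore at least $\Sigma_i(h_i-2^{-j}T)$. For $j\ge b/2$ we have $2^{-j}T\le T^{-4}\le h_i/2$. Thus $\Sigma_{i+1}\ge b\Sigma_ih_i/(8\nu)$, and (4) and (6) give

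$$h_{i+1}\ge\frac{\sqrt{b_i}}{10}\,h_i^2\ge\frac{\sqrt{\kappa J}}{20(i+1)}\,h_i^2 .$$

For $z_i=\sqrt{\kappa J}\,h_i/(40\cdot2^i)$, this implies $z_{i+1}\ge\frac{2^i}{i+1}z_i^2\ge z_i^2$.

Suppose that $z_0\ge3$. By induction, $z_i\ge3^{2^i}$ and $h_i\ge1/J$ for every $i$. Then $h_n\ge3^{2^n}/\sqrt J$, which contradicts (12) for large $J$. Hence $z_0<3$, which is the claim. ∎

**Lemma 4.** Suppose that $D$ is $P'$-thin and $\sum_{x\notin D}|\theta_x|^p\le P'M$. Then, with $C$ depending on $p$ and $P'$,

$$\mathbb E\sum_{x\in D\setminus A}|\theta_x|\le CMJ^{-1/4},\qquad \mathbb E|A|\le CM^2e^{-J^{2/3}/2}.$$

*Proof.* *Missed sites.* By Lemma 3, the Cauchy–Schwarz inequality and $|D|\le P'M$, the set $D_0$ contributes at most $CMJ^{-1/4}$.

Let $x\in D\setminus D_0$. By Chebyshev's inequality, a hot block $B$ fails to fire with probability at most $4v_B/m_B^2$. There are two cases.

- The top block of $x$ contains a hot site. Let $x^*$ maximize $|\theta|$ on this top block, so that $x^*$ is hot and $|\theta_{x^*}|\ge J$. Then $\mathbb P(x\notin A)\le C/\theta_{x^*}^2$, and $|\theta_x|\,\mathbb P(x\notin A)\le C/J$.
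- It contains no hot site, so $|\theta_x|\le2J$. Take a hot block of lowest level in the top block. Its level is at least one, and Lemma 2 and (4) give $\mathbb P(x\notin A)\le CJ^{-3}$.

Hence $D\setminus D_0$ contributes at most $CM/J$.

*Size of the mask.* First let $\theta=0$. A score of level $i$ is a combination of products of $2^i$ factors $Z_x^2-1$ at distinct sites. It therefore lies in the chaos of order $2^{i+1}$, and (F3) gives $\|X_B\|_J\le J^{2^i}$.

By Markov's inequality, a block of level $i<n$ fires with probability at most $(2/J)^J$. A top block has at most $2^J$ sub-blocks, and it fires with probability at most $4/t_n^2$. So it is selected with probability at most $(4/J)^J+4/t_n^2\le5/t_n^2$.

Now let $B$ be a top block with $\sum_{x\in B}\theta_x^2\le1$. The likelihood ratio of its data with respect to $\theta=0$ has second moment at most $e$. By the Cauchy–Schwarz inequality, $B$ is selected with probability at most $4/t_n$.

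Every other top block meets $D$ or contains a site outside $D$ with $|\theta_x|>1/\ell_n$. Together these blocks contain at most $P'M\ell_n+P'M\ell_n^{p+2}\le2P'M^{3/2}$ sites. Since $t_n\ge e^{J^{2/3}/2}$, the second bound follows. ∎

**Theorem 1.** Let $1<p<\infty$. The output of Algorithm 1 satisfies $\mathbb E\|\hat r-r\|_*\le C\rho_\varepsilon$ for every admissible triple.

*Proof.* Put $\lambda_e=\nabla_el/\sigma$, so that $\nabla_er=\sigma(\lambda_e-\theta_e)$. By (3) and (7),

$$\sum_e|\lambda_e|^p\le CM\mu^p .\tag{13}$$

For each class, let $D$ be the set of sites $e^-$ with $e\in E$ in that class. A dyadic square containing such a site either meets $\Gamma$ or has its next neighbor in the direction of the class meeting $\Gamma$. Hence $D$ is $2P$-thin. Outside $E$ we have $\theta_e=\lambda_e$, so Lemma 4 applies to each class with a constant $P'$.

The mask $A$ is independent of $Z'$. By (9), the conditional bias of $\hat g_e$ is

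$$\mathbb E[\hat g_e\mid A]-\nabla_er=\sigma\big(\theta_e-\lambda_e-\mathbf 1_A(e)F(\theta_e)\big).$$

By (8), its absolute value divided by $\sigma$ is at most

$$\begin{cases}C\mu^{1-p}|\lambda_e|^p,&e\notin E,\\ C\mu+|\lambda_e|,&e\in E\cap A,\\ |\theta_e|+|\lambda_e|,&e\in E\setminus A.\end{cases}$$

Also $|\lambda_e|\le\mu+\mu^{1-p}|\lambda_e|^p$. By (2), (13) and Lemma 4, the expected sum of these bounds is at most $C\mu M$. By Lemma 1(a), the bias contributes at most $C\sigma\mu$ to the risk.

Given $A$, the variables $\hat g_e-\mathbb E[\hat g_e\mid A]$ are centered and independent within each class. By Lemma 1(b), (9) and Lemma 4, they contribute at most

$$C\sigma JM^{-1}\big(e^{q^2\sqrt J}\,\mathbb E|A|\big)^{1/2}\le C\sigma J\exp\big(\tfrac12q^2\sqrt J-\tfrac14J^{2/3}\big)=o(\sigma\mu).$$

Finally, $\mathcal H\nabla r$ equals $\bar r$ up to a constant, and $\|r-\bar r\|_1\le P/M\le Pa$. The result follows from (7). ∎

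### B. Lower bound

We first construct a random curve that rarely stays close to an independent copy of itself.

Consider the half-open dyadic intervals $I\subset[0,M)$. For $|I|\ge2$, let $\xi_I$ be independent standard normal variables and let $\tau_I(t)=\operatorname{dist}(t,\mathbb R\setminus I)$. For $\delta>0$, define

$$G_I=\delta\sum_{I'\subseteq I,\ |I'|\ge2}\xi_{I'}\tau_{I'},\qquad G=G_{[0,M)},\qquad \varphi(u)=\frac1{(1+|u|)^2}.$$

Sums and products over $t$ and $t'$ below run over integers.

**Lemma 5.** There is an absolute constant $C_*$ with the following property. For every dyadic $I$ and every affine function $f$, the variables $\varphi_t=\varphi(f(t)+G_I(t))$ satisfy

$$\mathbb E\sum_{t,t'\in I,\ t<t'}\varphi_t\varphi_{t'}\le\frac{C_*\sqrt J}{\delta}\ \mathbb E\sum_{t\in I}\varphi_t .$$

*Proof.* Fix $t$. Let $\varsigma(t')$ be the conditional standard deviation of $G_I(t')$ given $G_I(t)$, so that

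$$\varsigma(t')^2=\delta^2\min_{c}\sum_{I'\subseteq I}\big(\tau_{I'}(t')-c\,\tau_{I'}(t)\big)^2 .$$

Since $\int\varphi=2$, we have $\mathbb E[\varphi_{t'}\mid G_I(t)]\le1/\varsigma(t')$. It suffices to prove that $\sum_{t'>t}1/\varsigma(t')\le C_*\sqrt J/\delta$.

*Step 1: a dual bound.* Let $\mathcal N$ consist of $t$ and the two endpoints of $I$. Let $h$ be a smooth function vanishing on $\mathcal N$. At the integers of $I$ it has the Faber–Schauder expansion $h=\sum_{I'\subseteq I,\,|I'|\ge2}h_{I'}\tau_{I'}$. Here $h_{I'}$ is half the difference between the averages of $h'$ on the left and right halves $I'_1,I'_2$ of $I'$.

The rectangles $I_1'\times I_2'$ are disjoint, so Jensen's inequality gives

$$\sum_{I'}h_{I'}^2\le[h']^2:=\iint_{\mathbb R^2}\frac{|h'(u)-h'(w)|^2}{|u-w|^2}\,du\,dw .$$

Since $h(t')=h(t')-c\,h(t)$ for every $c$, the Cauchy–Schwarz inequality yields

$$\varsigma(t')\ge\delta\,|h(t')|/[h'].\tag{14}$$

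*Step 2: test functions.* Let $z\in\mathcal N$ be nearest to $t'$. Put

$$d=|t'-z|\ge1,\qquad \omega=\min_{z'\in\mathcal N\setminus\{z\}}\Big|\log\frac{|z'-z|}{d}\Big| .$$

Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$.

If $\omega\le1$, take $h(u)=d\,\psi((u-t')/d)$. By scale invariance, $[h']$ is an absolute constant.

If $\omega>1$, take $h(u)=(u-z)\,\psi\big(\omega^{-1}\log(|u-z|/d)\big)$. Then $h'(u)=\psi_1\big(\omega^{-1}\log(|u-z|/d)\big)$, where $\psi_1=\psi+\psi'/\omega$. Substituting $|u-z|=de^{\alpha}$ and $|w-z|=de^{\beta}$ gives

$$[h']^2\le\iint\frac{|\psi_1(\alpha/\omega)-\psi_1(\beta/\omega)|^2}{\sinh^2((\alpha-\beta)/2)}\,d\alpha\,d\beta\le\frac{\|\psi_1'\|_2^2}{\omega}\int_{\mathbb R}\frac{y^2\,dy}{\sinh^2(y/2)}\le\frac C\omega .$$

In both cases $h$ vanishes on $\mathcal N$ and $|h(t')|=d$. By (14), $\varsigma(t')\ge c\,\delta\,d\sqrt{1+\omega}$.

*Step 3: summation.* For $z\in\mathcal N$ and an integer $0\le i\le J$, the points $t'$ with nearest point $z$ and $e^i\le d<e^{i+1}$ satisfy $\sum1/d\le C$. Hence

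$$\sum_{t'>t}\frac1{\varsigma(t')}\le\frac C\delta\sum_{z\ne z'\in\mathcal N}\ \sum_{i=0}^J\Big(1+\big|i-\log|z-z'|\big|\Big)^{-1/2}\le\frac{C_*\sqrt J}\delta .\qquad∎$$

**Lemma 6.** Let $\epsilon_0>0$ satisfy $4\epsilon_0C_*\sqrt J\le\delta$. For $y\in\mathbb R$, put $\varphi_t=\varphi(y+G(t))$. Then

$$\mathbb E\prod_{t=0}^{M-1}(1+\epsilon_0\varphi_t)\le1+2\epsilon_0\,\mathbb E\sum_{t=0}^{M-1}\varphi_t .$$

*Proof.* Let $\mathbb E_I$ denote expectation given the $\xi_{I'}$ with $I'\supsetneq I$. Under this conditioning, $y+G$ equals a fixed affine function plus $G_I$ on $I$. Put

$$w_I=\mathbb E_I\prod_{t\in I}(1+\epsilon_0\varphi_t)-1,\qquad \alpha_I=\mathbb E_I\sum_{t\in I}\varphi_t,\qquad \beta_I=\mathbb E_I\sum_{t,t'\in I,\ t<t'}\varphi_t\varphi_{t'} .$$

We show by induction that $w_I\le\epsilon_0\alpha_I+4\epsilon_0^2\beta_I$. By Lemma 5, this implies $w_I\le2\epsilon_0\alpha_I$.

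The claim is an equality when $|I|=1$. Otherwise let $I_1,I_2$ be the halves of $I$. The variables on the two halves are conditionally independent once $\xi_I$ is also given. Therefore

$$w_I=\mathbb E_I[w_{I_1}+w_{I_2}+w_{I_1}w_{I_2}],\qquad \beta_I=\mathbb E_I[\beta_{I_1}+\beta_{I_2}+\alpha_{I_1}\alpha_{I_2}],$$

and $\alpha_I=\mathbb E_I[\alpha_{I_1}+\alpha_{I_2}]$. Apply the induction hypothesis to the two linear terms, and use $w_{I_1}w_{I_2}\le4\epsilon_0^2\alpha_{I_1}\alpha_{I_2}$ for the product. This proves the claim. The lemma is the case $I=[0,M)$. ∎

**Theorem 2.** Let $1<p<\infty$ and $0<\eta<1$. There is $c=c(\eta,p,L_0)>0$ such that, for small $\varepsilon$, some prior $\pi$ on admissible triples with $\|r\|_*\ge c\rho_\varepsilon$ satisfies $\mathrm{TV}(\mathbb P_\pi,\mathbb P_0)\le\eta$. Consequently,

$$\mathcal R_\varepsilon\asymp\rho_\varepsilon .$$

*Proof.* Take $M$ and $a$ as in (7). Put $\delta=\delta_0/\sqrt J$ and $a_0=c_0a$, where $\delta_0$ and then $c_0$ will be chosen small.

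*The scene.* Let $V$ be uniform on $[3/8,5/8]$, and let $U_0,\dots,U_{M-1}$ be uniform on $[0,1]$. These variables and $G$ are all independent. Set $\gamma=MV+G/\sqrt2$ and $\chi(u)=\min(1,\max(0,u))$. On the column $t\le Mx_1<t+1$, define

$$r(x)=a_0\,\mathbf 1\{Mx_2>\gamma(Mx_1)+U_t\},\qquad l(x)=a_0\,\chi\big(Mx_2-\gamma(Mx_1)\big).$$

The illumination is exactly the average of the possible sharp edges:

$$l=\mathbb E[r\mid\gamma].\tag{15}$$

The image $s=l-r$ satisfies $|s|\le a_0$ and vanishes outside the band $0\le Mx_2-\gamma(Mx_1)\le1$.

*Admissibility.* At each noninteger point, $\gamma'$ has law $N(0,\delta_0^2/2)$. By Markov's inequality, for small $\delta_0$ the event

$$\mathcal E=\Big\{\frac1M\int_0^M|\gamma'|^p\le8^{-p}\Big\}$$

has probability at least $1-\eta/2$.

On $\mathcal E$ we have $M/4\le\gamma\le3M/4$, so $\|r\|_*\ge a_0/8$. Also $\|\nabla l\|_p\le2a_0M^{1-1/p}=2c_0\le L_0$ for small $c_0$. Let $\Gamma$ consist of the graphs bounding $\{r=a_0\}$ in each column, joined by vertical segments. It is a curve of length at most $1+\frac18+1<3$. Thus the triple is admissible on $\mathcal E$.

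Let $\pi$ be the law of the triple conditioned on $\mathcal E$. Conditioning changes the law of $Y$ by at most $\eta/2$ in total variation. By (F1), it suffices to show for the unconditioned construction that $\mathbb E\exp(\langle s,\tilde s\rangle/\varepsilon^2)\to1$.

*The second moment.* Let $\Delta=\gamma-\tilde\gamma$ and $\mu_0=a_0/(\varepsilon M)$. By (7), $\mu_0\le Cc_0J^{-1/4}$. Split $\langle s,\tilde s\rangle/\varepsilon^2=\sum_t\zeta_t$ according to columns.

Given $\gamma$ and $\tilde\gamma$, the $\zeta_t$ are independent, and they are centered by (15). The two bands overlap only where $|\Delta|\le1$. Hence $|\zeta_t|\le\mu_0^2n_t$, where $n_t$ is the length of $\{u\in[t,t+1]:|\Delta(u)|\le1\}$.

The function $\Delta$ is affine on $[t,t+1]$, with some slope $\Delta'$. If $n_t>0$, then $|\Delta(t)|\le1+|\Delta'|$ and $n_t\le\min(1,2/|\Delta'|)$. It follows that $n_t(1+|\Delta(t)|)\le4$.

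Hoeffding's lemma states that $\mathbb Ee^{\zeta}\le e^{b^2/2}$ for a centered variable with $|\zeta|\le b$. With $\epsilon_0=16\mu_0^4$, it gives

$$\mathbb E\,e^{\langle s,\tilde s\rangle/\varepsilon^2}\le\mathbb E\prod_te^{8\mu_0^4\varphi(\Delta(t))}\le\mathbb E\prod_t\big(1+\epsilon_0\varphi(\Delta(t))\big).$$

The process $\Delta$ has the law of $M(V-\tilde V)+G$. Since $\epsilon_0\le Cc_0^4/J$, the hypothesis $4\epsilon_0C_*J\le\delta_0$ of Lemma 6 holds for small $c_0$. The density of $M(V-\tilde V)$ is at most $4/M$, so $\mathbb E\varphi(\Delta(t))\le8/M$.

By Lemma 6, the last display is at most $1+16\epsilon_0$, which tends to $1$. This proves the first assertion. The second follows from (F2) and Theorem 1. ∎

### C. Known edges

**Theorem 3.** For $1\le p<\infty$,

$$\mathcal R^{\rm edge}_\varepsilon\asymp\varepsilon^{2(p-1)/(3p-2)} .$$

The rate is attained by $\hat r=\mathcal H(-\mathbf 1_E\nabla Y)$ with $M\asymp\varepsilon^{-2p/(3p-2)}$.

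*Proof.* By (2), $\nabla r=\mathbf 1_E(\nabla l-\nabla s)$. Thus $-\mathbf 1_E\nabla Y-\nabla r$ is the sum of $-\mathbf 1_E\nabla l$ and a centered noise supported on $E$.

By (2), (3) and Hölder's inequality, $\sum_{e\in E}|\nabla_el|\le CMa$. The noise has total variance at most $C\varepsilon^2M^3$ and is independent within each class. Lemma 1 and (2) give

$$\mathbb E\|\hat r-r\|_*\le C\big(M^{-(1-1/p)}+\varepsilon\sqrt M\big).$$

The stated choice of $M$ gives the upper bound.

For the lower bound, let $\Gamma=\{x_2=1/2\}$, $w=\varepsilon^{2p/(3p-2)}$ and $a_0=\min(1,L_0)\,w^{1-1/p}$. Compare $l=r=0$ with

$$r=a_0\mathbf 1\{x_2>1/2\},\qquad l=a_0\,\chi\big((x_2-1/2)/w\big).$$

This triple is admissible, $\|r\|_*=a_0/2$, and $\|l-r\|_2^2\le a_0^2w\le\varepsilon^2$. By (F1), the total variation distance is at most $\frac12\sqrt{e-1}<1$. Now apply (F2). ∎

**Remark 1.** The estimator in Theorem 3 needs only the list of pixels that meet $\Gamma$. Spurious edges are harmless as long as condition 2 of Definition 1 holds, because $r$ need not jump across $\Gamma$.

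**Remark 2.** For $p=1$, both risks are bounded away from zero, since $\mathcal R_\varepsilon\ge\mathcal R_\varepsilon^{\rm edge}$. A total variation bound on the illumination therefore cannot give uniform recovery.

## V. Consequences for Image Enhancement

The enhanced image in [1] is obtained by gamma correction of the illumination. Its logarithm is $l/2.2-r$.

**Corollary 1.** Let $1<p<\infty$.

(a) The image $s$ can be estimated with $L^1$ risk $O(\sqrt\varepsilon)=o(\rho_\varepsilon)$.

(b) For every fixed $\vartheta\ne1$, the minimax risk for $\vartheta l-r$ in $\|\cdot\|_*$ has exact order $\rho_\varepsilon$. The same holds for $l$.

(c) For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. The hypothesis that $r$ is constant can be tested against $\|r\|_*\ge C\rho_\varepsilon$ with total error probability at most $\eta$. Against $\|r\|_*\ge c\rho_\varepsilon$, every test has total error probability at least $1-\eta$.

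*Proof.* Pixel averaging estimates $s$ with error at most $C(1/M+\varepsilon M)$, by (2) and the Poincaré inequality. Taking $M\asymp\varepsilon^{-1/2}$ proves (a), since $(p-1)/(2p-1)<1/2$.

We have $\vartheta l-r=\vartheta s+(\vartheta-1)r$ and $l=s+r$. By (a), an estimator of either target converts into an estimator of $r$, and conversely, at a cost of $o(\rho_\varepsilon)$. This proves (b).

For (c), threshold $\|\hat r\|_*$ and apply Theorem 1 with Markov's inequality. The converse is Theorem 2. ∎

Consider the classical quadratic illumination prior, $p=2$. Reaching accuracy $\rho$ from the image alone requires an exposure of order

$$\varepsilon^{-2}\asymp\rho^{-6}\log^{-1/2}(1/\rho).$$

With the true edges, an exposure of order $\rho^{-4}$ is necessary and sufficient.

A network trained on other images is a randomized function of $Y$, so Theorem 2 applies to every method built on such a network. It applies even if the training images are drawn from the prior $\pi$ and the blank scene. A learned extractor can still do better on a narrower family of scenes.

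## VI. Conclusion

We have determined the minimax accuracy of Retinex decomposition for every illumination class $W^{1,p}$ with $1\le p<\infty$, with and without edge guidance. For $p>1$, external edge information improves the rate by a power of the exposure. Without it, a multiscale extractor followed by masked gradient integration is optimal, including the logarithmic factor.

The results are asymptotic, the constants are not optimized, and we report no experiments. The estimator uses $p$ and $\varepsilon$. Adaptation to $p$, Poisson photon counts, and the exact logarithmic factor for Lipschitz illumination are not settled here.

## References

[1] C. Huang, Z. Wu and T. Zeng, "Edge-guided low-light image enhancement with inertial Bregman alternating linearized minimization," arXiv:2403.01142.

[2] E. H. Land and J. J. McCann, "Lightness and retinex theory," *J. Opt. Soc. Am.*, vol. 61, 1971.

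[3] B. K. P. Horn, "Determining lightness from an image," *Comput. Graph. Image Process.*, vol. 3, 1974.

[4] J.-M. Morel, A. B. Petro and C. Sbert, "A PDE formalization of Retinex theory," *IEEE Trans. Image Process.*, vol. 19, 2010.

[5] R. Kimmel, M. Elad, D. Shaked, R. Keshet and I. Sobel, "A variational framework for Retinex," *Int. J. Comput. Vis.*, vol. 52, 2003.

[6] M. K. Ng and W. Wang, "A total variation model for Retinex," *SIAM J. Imaging Sci.*, vol. 4, 2011.

[7] L. Vinas and A. A. Amini, "Step and smooth decompositions as topological clustering," arXiv:2311.05756.

[8] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*. Springer, 1993.

[9] N. Ofir, M. Galun, S. Alpert, A. Brandt, B. Nadler and R. Basri, "On detection of faint edges in noisy images," arXiv:1706.07717.

[10] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

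[11] S. Chatterjee and O. Zeitouni, "Thresholds for detecting an anomalous path from noisy environments," arXiv:1704.05991.

[12] O. Häggström and E. Mossel, "Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions," *Ann. Probab.*, vol. 26, 1998.

[13] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[14] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[15] C. Scott and R. D. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[16] P. J. Hampton, P. Agathoklis and C. Bradley, "A new wave-front reconstruction method for adaptive optics systems using wavelets," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

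[17] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
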